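# Cube-root bounds on the number of Newton rounds for quadratically constrained self-scaled optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a linear function of $x\in\mathbb R^n$ subject to a concave quadratic map of $x$ lying in a symmetric cone of rank $r$ and dimension $m$. For a bounded feasible set and a starting point near the $\mu^0$-center, we give a large-update interior-point method that finds an $\epsilon$-optimal solution in $\mathcal O(r^{1/3}\log^2r\,\log\frac{r\mu^0}{\epsilon})$ rounds. A round solves at most $m+1$ Newton systems with a common matrix. Between rounds the method solves convex problems in $m$ variables, whose cost is not counted.

We also prove that the exponent $1/3$ is optimal for every symmetric cone with $m$ polynomial in $r$, when $n$ is large and answers have $\mathcal O(\log r)$ bits of accuracy. The lower bound covers randomized algorithms that solve polynomially many Newton systems per round.

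**MSC:** 90C51; 90C25; 90C60

**Keywords:** Euclidean Jordan algebra; quadratic constraints; large-update interior-point method; kernel function; proximity function; lower bound

## 1 Introduction and preliminaries

An interior-point method (IPM) repeatedly multiplies a barrier parameter $\mu$ by $1-\theta$. On a symmetric cone of rank $r$, small-update methods take $\theta$ of order $r^{-1/2}$ and need $\mathcal O(\sqrt r\log\frac r\epsilon)$ iterations. Large-update methods keep $\theta$ constant. They are preferred in practice, although their classical bounds are worse [1].

Kernel functions have narrowed this gap [2, 3]. For linear optimization over symmetric cones, Vieira [4] and Choi and Lee [5] obtained the large-update bound $\mathcal O(\sqrt r\log r\log\frac r\epsilon)$, the latter with an exponential kernel whose parameter is of order $\log r$. These works aim to match the square-root bound. We ask whether a large update can beat it.

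Let $V$ be a Euclidean Jordan algebra of rank $r\ge2$ and dimension $m$, with cone of squares $\overline\Omega$ and interior $\Omega$. We study

$$
\text{(P)}\qquad \text{Minimize }\ c^Tx\quad\text{subject to}\quad s(x):=b-Ax-\tfrac12B(x,x)\in\overline\Omega,\quad x\in\mathbb R^n .
$$

Here $A:\mathbb R^n\to V$ is linear, and $B$ is symmetric and bilinear with $B[h]:=B(h,h)\in\overline\Omega$ for all $h$. For $V=\mathbb R^r$, this is the general program with $r$ convex quadratic constraints. Matrix algebras give quadratic matrix inequalities such as $X^TX\preceq Y$. The case of interest is $n\gg m$.

The classical dimension-free bound for (P) is of order $\sqrt r\log\frac1\epsilon$ [6, 7]. The barriers of Lee and Sidford [8] and Song and Zhang [9] are designed for problems with few variables. Cube-root bounds are known for maximum flow and for certain regression problems [10–12], with polynomial dependence on $1/\epsilon$. Todd and Ye [13] proved a cube-root lower bound for a particular class of long-step methods for linear optimization.

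In this paper we count sequential *rounds* of Newton systems (Definition 1.1), and prove two results.

- Under the boundedness and starting assumptions below, a method with $\theta=1/2$ solves (P) in $\mathcal O(r^{1/3}\log^2r\log\frac{r\mu^0}\epsilon)$ rounds (Theorem 3.2). For polynomially conditioned problems, $\mathcal O(\log r)$ bits of accuracy suffice (Proposition 3.2).
- If $n$ is large and answers have $L$ bits of accuracy, every randomized algorithm with $W$ queries per round needs $\Omega(r^{1/3}/(L+\log(rW)))$ rounds (Theorem 4.1).

To our knowledge, the first is the only dimension-free bound for (P) that is polynomially below $\sqrt r$ and logarithmic in $1/\epsilon$.

Our step does more work than a classical one. It uses $m+1$ right-hand sides and an auxiliary convex problem whose size does not depend on $n$. Thus the results concern sequential access to the large space $\mathbb R^n$, not arithmetic cost. When $B=0$, the auxiliary problem can be as hard as (P), so we claim no improvement for linear optimization.

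Our kernel has an exponential part with parameter of order $\log r$, as in [5], and is finite everywhere, as in [14]. The search direction is of sequential quadratic programming type. The acceleration adapts the ball-oracle method of Carmon *et al.* [12], which builds on [15]. We write it in the contracting form of [16], with the momentum damping of [17].

The new point is that the step converges linearly on a ball that restricts mainly the quadratic part of $s$, while the next target is at distance only $\mathcal O(\sqrt r)$ in the same norm. The lower bound combines Nesterov's chain quadratic [18], random rotations [19] and randomly hidden indices [20].

Section 2 introduces the proximity function and the search direction. Section 3 states and analyzes the algorithm. Section 4 proves the lower bound.

We now fix notation, following [21]. The identity of $V$ is $e$, the inner product is $\langle u,v\rangle=\operatorname{tr}(u\circ v)$, and its norm is $\|\cdot\|$. The Euclidean norm of $\mathbb R^n$ is $|\cdot|$. We write $u\preceq v$ if $v-u\in\overline\Omega$.

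For $w\in\Omega$, the quadratic representation $Q_w$ is self-adjoint and preserves the order. It satisfies $Q_w^{-1}=Q_{w^{-1}}$, $Q_w^2=Q_{w^2}$ and $(Q_wv)^{-1}=Q_w^{-1}v^{-1}$. If $v=\sum_it_ic_i$ is a spectral decomposition, then $\phi(v):=\sum_i\phi(t_i)c_i$.

**Lemma 1.1** ([21–23]) *Let $\phi$ be continuously differentiable on an open interval, and let $v=\sum_it_ic_i$ have its eigenvalues in that interval.*

(i) *The gradient of $\operatorname{tr}\phi(v)$ is $\phi'(v)$. If $\phi$ is convex, so is $\operatorname{tr}\phi(\cdot)$.*

(ii) *If $h=\sum_{i\le j}h_{ij}$ is the orthogonal Peirce decomposition for the frame $\{c_i\}$, then*

$$
v\circ h=\sum_{i\le j}\frac{t_i+t_j}2h_{ij},\qquad D\phi(v)h=\sum_{i\le j}\frac{\phi(t_i)-\phi(t_j)}{t_i-t_j}h_{ij},
$$

*where the quotient means $\phi'(t_i)$ if $t_i=t_j$.*

Throughout, the feasible set of (P) is bounded. We are given $\mu^0>0$ and $x^0$ with $s(x^0)\in\Omega$ and

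$$
F(x^0)-\min F\le\tfrac1{100},\qquad F(x):=c^Tx/\mu^0-\log\det s(x). \tag{1}
$$

For $z\in\mathbb R^n$ and $u,w\in\Omega$, the *Newton matrix* is defined by

$$
h^TM(z,u,w)h=\langle u,B[h]\rangle+\langle Ds(z)h,\,Q_wDs(z)h\rangle .
$$

Both the Hessian of $F$ and the reduced matrix of the Nesterov–Todd system have this form.

The matrix is positive definite. Indeed, if the form vanishes at $h$, then $B[h]=0$. The Cauchy–Schwarz inequality gives $B(\cdot,h)=0$, and then $Ah=0$. So $s$ is constant in the direction $h$, and boundedness forces $h=0$.

**Definition 1.1** A *query* $(z,u,w,f)$ returns $s(z)$, $Ds(z)$ and $M(z,u,w)^{-1}f$. A *round* is a batch of queries, all chosen before any of them is answered. An algorithm knows $V,c,x^0,\mu^0,\epsilon$ and accesses $s$ only through queries.

An *$L$-bit oracle* accepts queries with $|z|,|f|\le2^L$ and with the eigenvalues of $u,w$ in $[2^{-L},2^L]$. Each of its three outputs may have an arbitrary error of norm at most $2^{-L}$.

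Since $s$ is quadratic, $c=Ds(a)^*u$ implies

$$
c^T(x-a)=\big\langle u,\ s(x)-s(a)+\tfrac12B[x-a]\big\rangle\quad\text{for all }x. \tag{2}
$$

## 2 Proximity functions and search directions

Our targets are primal-dual pairs in a wide neighborhood of the central path.

**Definition 2.1** A pair $(a,u)$ is a *$\mu$-target* if

$$
s(a)\in\Omega,\qquad c=Ds(a)^*u,\qquad u\succeq\mu s(a)^{-1},\qquad\langle u,s(a)\rangle\le2r\mu .
$$

A point $z$ is *$\mu$-close* if, for some $\mu$-target $(a,u)$,

$$
\tfrac23s(a)\preceq s(z)\preceq\tfrac32s(a),\qquad\langle u,B[z-a]\rangle\le\mu .
$$

We write $D_g(v',v)=g(v')-g(v)-\langle\nabla g(v),v'-v\rangle$. If $\varrho_i$ are the eigenvalues of $Q_{v^{-1/2}}v'$, then

$$
D_{-\log\det}(v',v)=\sum_i(\varrho_i-1-\log\varrho_i). \tag{3}
$$

Each term is nonnegative, and it exceeds $0.07$ if $\varrho_i\notin(2/3,3/2)$.

**Lemma 2.1** *The point $x^0$ is $\mu^0$-close. Every $\mu$-close point is strictly feasible and $4r\mu$-optimal.*

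*Proof* Let $a$ minimize $F$. Then $(a,\mu^0s(a)^{-1})$ is a $\mu^0$-target. By (2),

$$
F(x^0)-F(a)=D_{-\log\det}(s(x^0),s(a))+\tfrac12\langle s(a)^{-1},B[x^0-a]\rangle .
$$

The first assertion follows from (1) and (3).

Now let $z$ be $\mu$-close with target $(a,u)$. By (2), $c^T(x-a)\ge-2r\mu$ for every feasible $x$, and $c^T(z-a)\le r\mu+\mu/2$. □

Put $p=24\log(2r)$ and $\rho=p^{-1/2}$. Define the kernel $\psi$ by $\psi(1)=0$ and $\psi'=-\omega$, where

$$
\omega(t)=\begin{cases}1/t,&t\ge1/12,\\ 12\exp\big(p(\tfrac1{12}-t)\big),&0\le t\le1/12,\\ 48r^2,&t\le0.\end{cases}
$$

The function $\omega$ is positive and nonincreasing, $\log\omega$ is $p$-Lipschitz, and $\omega(1/24)=24r$. Since $p\ge24$,

$$
t\,\omega(t)\ge1\ \text{ for }t\ge\tfrac1{24},\qquad\psi+\tfrac15\log\ \text{ is convex on }(\tfrac1{36},\infty). \tag{4}
$$

For the second claim, note that $\psi''\ge288>36^2/5$ on $(1/36,1/12)$.

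Let $\Psi(v)=\operatorname{tr}\psi(v)$. This function is convex and nonincreasing on all of $V$, and $\nabla\Psi(v)=-\omega(v)$.

**Lemma 2.2** *The map $\omega:V\to V$ is $48r^2p$-Lipschitz. If $\gamma\in V$ and $0\preceq\zeta\preceq\frac1{2p}e$, then*

$$
\Psi(\gamma-\zeta/2)\le\Psi(\gamma)+\langle\omega(\gamma),\zeta\rangle,\qquad
\Psi(\gamma+\zeta)\le\Psi(\gamma)-\tfrac12\langle\omega(\gamma),\zeta\rangle .
$$

*Proof* By mollifying $\log\omega$ and passing to the limit, we may assume that $\omega$ is smooth. The logarithmic mean is at most the arithmetic mean, so

$$
\left|\frac{\omega(t)-\omega(t')}{t-t'}\right|\le p\,\frac{\omega(t)+\omega(t')}2\le48r^2p .
$$

Lemma 1.1(ii) now gives the Lipschitz bound.

Let $\omega_t=\omega(\gamma+t\zeta)$ and $\varphi(t)=\langle\omega_t,\zeta\rangle$. The same lemma and $\zeta^2\preceq\zeta/(2p)$ give

$$
|\varphi'(t)|\le p\langle\omega_t\circ\zeta,\zeta\rangle=p\langle\omega_t,\zeta^2\rangle\le\tfrac12\varphi(t).
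$$

Hence $\varphi(0)/2\le\varphi(t)\le2\varphi(0)$ for $|t|\le1$. Both inequalities follow by integrating $\frac d{dt}\Psi(\gamma+t\zeta)=-\varphi(t)$. □

Suppose that $z$ is $\mu$-close, and let $\mu_+=\mu/2$. Choose $\bar s$ with

$$
\tfrac34s(z)\preceq\bar s\preceq\tfrac43s(z). \tag{5}
$$

With an exact oracle we take $\bar s=s(z)$. Set

$$
S=Q_{\bar s^{-1/2}},\qquad\gamma(x)=Ss(x),\qquad\zeta(h)=\tfrac12SB[h].
$$

Our proximity function is

$$
\Delta(x)=\Phi(x)-\min\Phi,\qquad\Phi(x)=c^Tx/\mu_++\Psi(\gamma(x)).
$$

The function $\Phi$ is finite and convex on $\mathbb R^n$. Lemma 3.1 will show that its minimum is attained. We measure distances in the norm

$$
\|h\|_0^2=h^TM_0h:=2\operatorname{tr}\zeta(h)+\frac1r\|D\gamma(z)h\|^2 . \tag{6}
$$

The Hessian norm of the logarithmic barrier has the factor $1$ in place of $1/r$.

For $y\in\mathbb R^n$ and $\sigma>0$, put

$$
P_\sigma(x)=\Phi(x)+\frac\sigma2\|x-y\|_0^2,\qquad G_\sigma(x)=P_\sigma(x)-\min P_\sigma .
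$$

At a point $x$, write $\gamma=\gamma(x)$, $J=D\gamma(x)$ and $f=c/\mu_++\sigma M_0(x-y)$. The search direction $\hat h$ is the minimizer of

$$
q(h)=f^Th+\frac\sigma2\|h\|_0^2+\langle\omega(\gamma),\zeta(h)\rangle+\Psi(\gamma+Jh)-\Psi(\gamma). \tag{7}
$$

This model linearizes the constraint map and keeps the kernel exactly.

**Proposition 2.1** *Given $Ds(z)$ and $Ds(y)$, the direction $\hat h$ is obtained from two rounds and one convex problem in $m$ variables. The second round solves $m+1$ systems with a common Newton matrix.*

*Proof* The first round gives $s(x)$ and $Ds(x)$. Since $B(x-y,\cdot)=Ds(y)-Ds(x)$, it also gives $f$ and $\|x-y\|_0$.

The two quadratic terms of (7) sum to $\frac12h^TMh$, where

$$
M=M\big(z,\ S(\omega(\gamma)+\sigma e),\ \sqrt{\sigma/r}\,\bar s^{-1}\big).
$$

The second round computes $M^{-1}f$ and $M^{-1}J^*$. By Fenchel duality, $\hat h=M^{-1}(J^*\xi-f)$, where $\xi\in V$ minimizes

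$$
\Psi^*(-\xi)+\langle\xi,\gamma-JM^{-1}f\rangle+\tfrac12\langle\xi,JM^{-1}J^*\xi\rangle. \tag{8}
$$

Here $\Psi^*$ is the convex conjugate of $\Psi$. □

## 3 Algorithm and its complexity analysis

We use the following parameters, whose constants are not optimized:

$$
k=\lceil r^{1/3}\rceil,\qquad\Gamma=10^5r^4,\qquad K=\lceil2\cdot10^6r^{1/3}\log(2r)\rceil,\qquad\eta=\frac1{2k^2K^2}.
$$

They satisfy $\sqrt{2\eta}\le\rho/1000$.

A *step* for $P_\sigma$ replaces $x$ by $x+\hat h/2$. To cover inexact oracles, we allow it to return any $x'$ with

$$
P_\sigma(x')\le P_\sigma(x+\hat h/2)+\eta\sigma/8. \tag{9}
$$

We also allow an error of $\rho/100$ in the norm test below.

**Procedure PROX$(y,\sigma_0)$**

1. Set $x:=y$ and $\sigma:=2^j\sigma_0$, with $j\ge0$ the least integer for which $\sigma\ge4p\Gamma$.
2. Take 13 steps for $P_\sigma$.
3. If $\sigma>\sigma_0$ and $\|x-y\|_0\le\rho/4$, halve $\sigma$ and go to 2.
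4. Take $\lceil7\log(2kK)\rceil$ further steps for $P_\sigma$ and return $(x,\sigma)$.

**Large-update algorithm for (P)**

```
Inputs: an accuracy ε > 0; x⁰ and μ⁰ satisfying (1).
z := x⁰;  μ := μ⁰
while 4rμ > ε do                          (outer iteration)
    define Φ and ‖·‖₀ from z and μ₊ = μ/2
    x := z;  v := z;  α := 1/Γ
    while α < 10⁵ r do                    (inner iteration)
        y := (1 − 1/k) x + v/k
        (x̂, σ) := PROX(y, k(k − 1)/α)
        ν := k²/σ;  α := α + ν/k
        x := x + (ν/α)(x̂ − x);  v := v + k(x̂ − y)
    end
    z := x;  μ := μ/2
end
return z
```

The outer iterates $z$ will be strictly feasible. The inner iterates need not be feasible.

### 3.1 The new target after a $\mu$-update

Fix an outer iteration that starts from a $\mu$-close point $z$ with target $(a,u)$.

**Lemma 3.1** *The function $\Phi$ has a minimizer $a_+$. Put $\gamma_+=\gamma(a_+)$ and $u_+=\mu_+S\omega(\gamma_+)$. Then $(a_+,u_+)$ is a $\mu_+$-target, all eigenvalues of $\gamma_+$ exceed $1/24$, and*

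$$
\|a_+-z\|_0\le20\sqrt r .
$$

*Proof* Let $\gamma_\circ=\gamma(a)$ and $\beta=S^{-1}u/\mu_+$. Definition 2.1 and (5) give

$$
\tfrac12e\preceq\gamma_\circ\preceq2e,\qquad\beta\succeq2\gamma_\circ^{-1}\succeq e,\qquad\langle\beta,\gamma_\circ\rangle\le4r,\qquad\operatorname{tr}\beta\le8r .
$$

In particular, $\beta_i:=\langle\beta,c_i\rangle\in[1,8r]$ for every Jordan frame. By (2), $\Phi(x)$ differs by a constant from

$$
\langle\beta,\gamma(x)\rangle+\Psi(\gamma(x))+\langle\beta,\zeta(x-a)\rangle .
$$

We have $\beta_it+\psi(t)\to\infty$ as $|t|\to\infty$, uniformly in $\beta_i\in[1,8r]$. So $\gamma(x)$ and $\zeta(x-a)$ are bounded on each sublevel set of $\Phi$. Then $D\gamma(a)(x-a)$ is bounded too, and positive definiteness of the Newton matrix at $a$ bounds $x$. Hence $a_+$ exists, and stationarity gives $c=Ds(a_+)^*u_+$.

Write $\gamma_+=\sum_it_ic_i$, $\omega_+=\omega(\gamma_+)$, $\omega_i=\omega(t_i)$ and $\zeta=\zeta(a_+-a)$. Apply (2) at both $a$ and $a_+$ and add:

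$$
\langle\omega_+,\gamma_\circ-\gamma_+\rangle+\langle\beta,\gamma_+\rangle+\langle\beta+\omega_+,\zeta\rangle=\langle\beta,\gamma_\circ\rangle .
$$

Consequently,

$$
\sum_i\big[\omega_i(\tfrac12-t_i)+\beta_it_i\big]+\operatorname{tr}\zeta\le4r .
$$

The bracket is at least $t_i-1$ if $t_i\ge1/12$. It is at least $\frac5{12}\omega_i+t_i$ if $0\le t_i<1/12$. It is at least $\omega_i/2$ if $t_i<0$, because then $\omega_i\ge\beta_i$. With $I=\{i:t_i<1/12\}$, we obtain

$$
\frac5{12}\sum_{i\in I}\omega_i+\sum_i\max\{t_i,0\}+\operatorname{tr}\zeta\le5r. \tag{10}
$$

Thus $\sum_{i\in I}\omega_i\le12r<\omega(1/24)$, so every $t_i>1/24$. By (4), $\omega_+\succeq\gamma_+^{-1}$. Moreover,

$$
\langle\omega_+,\gamma_+\rangle\le r+\tfrac1{12}\cdot12r=2r.
$$

Undoing the scaling shows that $(a_+,u_+)$ is a $\mu_+$-target.

Finally, let $h=a_+-z$. We have $\operatorname{tr}\zeta(z-a)\le\langle\beta,\zeta(z-a)\rangle\le1$. By (10), $\operatorname{tr}\zeta(h)\le2(5r+1)\le11r$. On $\overline\Omega$ the norm is at most the trace, so

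$$
\|D\gamma(z)h\|=\|\gamma_+-\gamma(z)+\zeta(h)\|\le5r+2r+11r=18r .
$$

Therefore $\|h\|_0^2\le22r+324r\le400r$. □

**Lemma 3.2**

(i) *If $\Delta(x)\le1/100$, then $x$ is $\mu_+$-close.*

(ii) *If $\|x-a_+\|_0\le30\sqrt r$, then $\Delta(x)\le\Gamma$.*

*Proof* By (2),

$$
\Delta(x)=D_\Psi(\gamma(x),\gamma_+)+\langle\omega_+,\zeta(x-a_+)\rangle, \tag{11}
$$

and both terms are nonnegative.

(i) The second term gives $\langle u_+,B[x-a_+]\rangle\le\mu_+/50$. Suppose that $\gamma(x)$ is outside the order interval $[\frac23\gamma_+,\frac32\gamma_+]$. Let $\gamma'$ be the point where the segment from $\gamma_+$ to $\gamma(x)$ leaves it. All eigenvalues of elements of this interval exceed $1/36$. By (3) and (4),

$$
D_\Psi(\gamma(x),\gamma_+)\ge D_\Psi(\gamma',\gamma_+)\ge\tfrac15D_{-\log\det}(\gamma',\gamma_+)>0.014,
$$

a contradiction.

(ii) By (6), $\|\gamma(z+h)-\gamma(z)\|\le\sqrt r\|h\|_0+\frac12\|h\|_0^2$. Applying this to $x-z$ and to $a_+-z$ gives $\|\gamma(x)-\gamma_+\|\le1520r$. Hence

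$$
D_\Psi(\gamma(x),\gamma_+)\le\langle\omega_+-\omega(\gamma(x)),\gamma(x)-\gamma_+\rangle\le48r^{5/2}\cdot1520r .
$$

The second term of (11) is at most $48r^2\cdot450r$. The sum is below $\Gamma$. □

### 3.2 The default step size

The step size $1/2$ is justified by a two-sided comparison of the model with the function.

**Proposition 3.1** *If $\|h\|_0\le\rho$, then*

$$
P_\sigma(x+h/2)-P_\sigma(x)\le\tfrac12q(h),\qquad q(h/2)\le\tfrac12\big(P_\sigma(x+h)-P_\sigma(x)\big).
$$

*Proof* Let $\zeta=\zeta(h)$. By (6), $0\preceq\zeta\preceq e/(2p)$. We have

$$
\gamma(x+h/2)=\tfrac12(\gamma+Jh)+\tfrac12(\gamma-\zeta/2),\qquad
\gamma+Jh/2=\tfrac12\gamma(x+h)+\tfrac12(\gamma+\zeta).
$$

Convexity of $\Psi$ and Lemma 2.2 give

$$
\begin{aligned}
\Psi(\gamma(x+h/2))-\Psi(\gamma)&\le\tfrac12\big[\Psi(\gamma+Jh)-\Psi(\gamma)+\langle\omega(\gamma),\zeta\rangle\big],\\
\Psi(\gamma+Jh/2)-\Psi(\gamma)+\tfrac14\langle\omega(\gamma),\zeta\rangle&\le\tfrac12\big[\Psi(\gamma(x+h))-\Psi(\gamma)\big].
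\end{aligned}
$$

The remaining part of both $q(h)$ and $P_\sigma(x+h)-P_\sigma(x)$ is $\ell(h)=f^Th+\frac\sigma2\|h\|_0^2$. Add $\ell(h/2)\le\ell(h)/2$ to each inequality. □

**Lemma 3.3** *If $G_\sigma(x)\le\sigma\rho^2/4$, then one step produces $x'$ with*

$$
G_\sigma(x')\le\tfrac34G_\sigma(x)+\eta\sigma/8 .
$$

*After $j$ steps, the gap is at most $(3/4)^jG_\sigma(x)+\eta\sigma/2$.*

*Proof* Both $q$ and $P_\sigma$ are $\sigma$-strongly convex in $\|\cdot\|_0$. Since $q(0)=0$, we have $q(\hat h)\le-\frac\sigma2\|\hat h\|_0^2$.

Suppose $\|\hat h\|_0>\rho$, and let $h=\rho\hat h/\|\hat h\|_0$. By convexity, $q(h)<-\sigma\rho^2/2$. Proposition 3.1 then gives $P_\sigma(x+h/2)<P_\sigma(x)-\sigma\rho^2/4\le\min P_\sigma$, which is impossible. So $\|\hat h\|_0\le\rho$.

The minimizer $x_\sigma$ of $P_\sigma$ satisfies $\|x_\sigma-x\|_0^2\le2G_\sigma(x)/\sigma\le\rho^2$. Both parts of Proposition 3.1 therefore apply:

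$$
P_\sigma(x+\hat h/2)-P_\sigma(x)\le\tfrac12q(\hat h)\le\tfrac12q\big((x_\sigma-x)/2\big)\le-\tfrac14G_\sigma(x).
$$

Now use (9). The hypothesis on the gap is preserved, so the inequality can be iterated. □

**Lemma 3.4** *Let $\Delta(y)\le\Gamma$ and $\sigma_0\ge10^{-5}/r$. Then PROX takes $\mathcal O(\log r)$ steps and returns $(\hat x,\sigma)$ with $\sigma\ge\sigma_0$ and $G_\sigma(\hat x)\le\eta\sigma$. Moreover, either $\sigma=\sigma_0$ or $\|\hat x-y\|_0\ge\rho/10$.*

*Proof* We claim that $G_\sigma(x)\le\sigma\rho^2/4$ whenever line 2 begins. Initially this follows from $G_\sigma(y)\le\Delta(y)\le\Gamma$.

After line 2, Lemma 3.3 gives $G_\sigma(x)\le\sigma\rho^2/128$, and hence $\|x-x_\sigma\|_0\le\rho/8$. If $\sigma$ is then halved, we have $\|x_\sigma-y\|_0\le0.385\rho$, including the error in the test. For every $x'$,

$$
\begin{aligned}
P_{\sigma/2}(x')&\ge\min P_\sigma+\frac\sigma2\|x'-x_\sigma\|_0^2-\frac\sigma4\|x'-y\|_0^2\\
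&\ge\min P_\sigma-\frac\sigma2\|x_\sigma-y\|_0^2 .
\end{aligned}
$$

Thus $G_{\sigma/2}(x)\le\sigma\rho^2(1/128+0.385^2/2)<\sigma\rho^2/8$, which proves the claim.

By Lemma 3.3, line 4 reduces the gap to at most $\eta\sigma$. If that line is reached with $\sigma>\sigma_0$, then $\|x_\sigma-y\|_0\ge0.115\rho$. Hence $\|\hat x-y\|_0\ge0.115\rho-\sqrt{2\eta}\ge\rho/10$. Finally, there are $\mathcal O(\log r)$ halvings. □

### 3.3 Progress of the inner iterations

Call an inner iteration *full* if PROX returns $\sigma=\sigma_0$, and *damped* otherwise. A full iteration increases $\alpha$ geometrically. A damped iteration uses up a fixed amount of the potential

$$
E=\alpha\Delta(x)+\tfrac12\|v-a_+\|_0^2 .
$$

**Theorem 3.1** *The inner loop stops after fewer than $K$ iterations, at a $\mu_+$-close point.*

*Proof* Consider an iteration with $\Delta(y)\le\Gamma$, and mark the updated values with primes. Let $\vartheta=1/(2K)$. For any $\tilde x$, compare $\hat x$ with $(1-\vartheta)\hat x+\vartheta\tilde x$. Strong convexity and $G_\sigma(\hat x)\le\eta\sigma$ give

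$$
P_\sigma(\hat x)+\frac{\sigma(1-\vartheta)}2\|\tilde x-\hat x\|_0^2\le P_\sigma(\tilde x)+\frac{\eta\sigma}\vartheta .
$$

Choose $\tilde x=(1-1/k)x+a_+/k$. Then $\Delta(\tilde x)\le(1-1/k)\Delta(x)$, and

$$
k(\hat x-y)=v'-v,\qquad k(\tilde x-y)=a_+-v,\qquad k(\tilde x-\hat x)=a_+-v' .
$$

Multiplying by $\nu=k^2/\sigma$ yields

$$
\nu\Delta(\hat x)+\tfrac12\|v'-v\|_0^2+\tfrac{1-\vartheta}2\|v'-a_+\|_0^2
\le\nu(1-\tfrac1k)\Delta(x)+\tfrac12\|v-a_+\|_0^2+\tfrac1K .
$$

Since $\sigma\ge k(k-1)/\alpha$, we have $\alpha'-\nu=\alpha-\nu(1-1/k)\ge0$. Add $(\alpha'-\nu)\Delta(x)$ to both sides and use convexity of $\Delta$:

$$
(1-\vartheta)E'+\tfrac12\|v'-v\|_0^2\le E+1/K. \tag{12}
$$

Lemmas 3.1 and 3.2 give $E_0\le1+200r$. Multiply (12) for iteration $j$ by $(1-\vartheta)^j$ and sum. Since $(1-\vartheta)^K\ge1/2$, for $t\le K$ we get

$$
E_t+\tfrac12\sum_{j<t}\|v_{j+1}-v_j\|_0^2\le2(E_0+1)\le402r. \tag{13}
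$$

In particular, $\|v_t-a_+\|_0<30\sqrt r$. Because $\hat x=(1-1/k)x+v'/k$, the next $y$ is a convex combination of $v_0,\dots,v_t$. By Lemma 3.2(ii), the assumption $\Delta(y)\le\Gamma$ holds by induction.

A full iteration multiplies $\alpha$ by $k/(k-1)\ge\exp(1/k)$, and $\alpha$ never decreases. So the number of full iterations is at most

$$
k\log(10^{10}r^5)+1\le45r^{1/3}\log(2r).
$$

A damped iteration has $\|v'-v\|_0\ge k\rho/10$. By (13), the number of damped iterations among the first $K$ is at most

$$
80400\,rp/k^2\le1.93\cdot10^6r^{1/3}\log(2r).
$$

The sum of these bounds is less than $K$. At termination, $\Delta(x)\le402r/(10^5r)<1/100$, and Lemma 3.2(i) applies. □

### 3.4 Iteration bound

**Theorem 3.2** *Suppose that the feasible set of (P) is bounded, that (1) holds, and that $0<\epsilon\le\mu^0$. With an exact oracle, the algorithm returns a strictly feasible $\epsilon$-optimal point after*

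$$
\mathcal O\Big(r^{1/3}\log^2r\,\log\frac{r\mu^0}\epsilon\Big)
$$

*rounds. Each round has at most $m+1$ queries with a common Newton matrix. The same bound holds for the number of auxiliary problems (8), and the implied constant is absolute.*

*Proof* By Lemma 2.1 and Theorem 3.1, $z$ is $\mu$-close after every outer iteration. The output is therefore strictly feasible and $\epsilon$-optimal.

There are $\lceil\log_2(4r\mu^0/\epsilon)\rceil$ outer iterations. Each has fewer than $K$ inner iterations, and each of these takes $\mathcal O(\log r)$ steps. By Proposition 2.1, a step costs $\mathcal O(1)$ rounds. □

**Remark 3.1** For $r$ scalar quadratic constraints, a round needs one pass over the constraint matrices, with storage for their weighted sum and the $r$ gradients. Thus Theorem 3.2 also bounds the number of passes over an input of size $rn^2$.

Call the problem *$\kappa$-conditioned* if

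$$
m,\ |c|,\ \|b\|,\ \|A\|,\ \|B\|,\ \mu^0,\ 1/\epsilon\le\kappa,\qquad s(x^0)\succeq e/\kappa,
$$

and $|x|\le\kappa$ on the feasible set.

**Proposition 3.2** *There is an absolute constant $C_0$ such that, for $\kappa$-conditioned problems, Theorem 3.2 also holds with any $L$-bit oracle with $L\ge C_0\log\kappa$.*

*Proof* It suffices to meet (5), (9) and the tolerance of the norm test. We argue by induction along the run, assuming that they have been met so far.

There are $\mathcal O(\log\kappa)$ outer iterations, and Lemma 3.1 gives $s(a_+)\succeq s(a)/48$. Targets are feasible. Hence the eigenvalues of $s(z)$ and $\bar s$ lie between $\kappa^{-\mathcal O(1)}$ and $\kappa^{\mathcal O(1)}$.

The same is true of $M_0$. For the lower bound, $\|h\|_0\le1/(2\sqrt r)$ implies that $z+h$ is feasible, so $|h|\le2\kappa$. The numbers $\mu_+$ and $\sigma$ lie in such a range as well.

By (13) and $G_\sigma(x)\le\sigma\rho^2/4$, all iterates have norm at most $\kappa^{\mathcal O(1)}$. So all queries are admissible when $C_0$ is large.

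Oracle errors now perturb $\gamma,J,f$ by at most $\kappa^{\mathcal O(1)}2^{-L}$. By Lemma 2.2, the same holds for $M$, and hence for $M^{-1}f$ and $M^{-1}J^*$. Symmetrize the computed $JM^{-1}J^*$ and project it onto the positive semidefinite operators. This preserves the order of the error.

The objective (8) is strongly convex with modulus $1/(48r^2p)$, and its domain lies in $\{0\preceq\xi\preceq48r^2e\}$. Thus $\xi$ and $\hat h$ change by at most $\kappa^{\mathcal O(1)}2^{-L}$. Finally, $P_\sigma$ is $\kappa^{\mathcal O(1)}$-Lipschitz on the relevant region, and $\eta\sigma\ge\kappa^{-\mathcal O(1)}$. All three tolerances follow for large $C_0$. □

## 4 A matching lower bound

We now allow arbitrary weights, arbitrary right-hand sides, randomization, and unlimited computation between rounds.

**Theorem 4.1** *There is an absolute constant $C$ with the following property. Let $V$ have rank $r\ge8$, let $L,W\ge1$, and let $n\ge(2^LrW)^C$. Suppose that a randomized algorithm uses $T$ rounds of at most $W$ queries, where*

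$$
T<\frac{\lfloor r^{1/3}\rfloor/2-3}{C(L+\log(rW))}.
$$

*Then there are a problem (P) and an $L$-bit oracle for which it outputs a feasible $1$-optimal point with probability at most $1/10$. The problem satisfies (1) with $x^0=0$ and $\mu^0=10$, and it is $\max\{m,10\}$-conditioned for $\epsilon=1$.*

*Proof* Fix a Jordan frame $\{c_i\}$ and let $N=\lfloor r^{1/3}\rfloor$. Choose uniformly random orthonormal vectors $v_1,\dots,v_N\in\mathbb R^n$. Independently, choose uniformly random distinct indices $i_1,\dots,i_N\in\{1,\dots,r\}$. Put $v_{N+1}=0$, $d_j=v_j-v_{j+1}$ and

$$
s^{H}(x)=\Big(1-\frac{|x|^2}r\Big)e-\sum_{j\le H}(d_j^Tx)^2c_{i_j}.
$$

The problem has $s=s^N$ and $c=-v_1$.

Feasible points satisfy $|x|\le\sqrt r$ and $|d_j^Tx|\le1$. Also $\|B\|\le10$, so the problem is conditioned as stated. Condition (1) holds because

$$
F(x)-F(0)\ge|x|^2-|x|/10\ge-1/400.
$$

The point $\frac12\sum_j(N+1-j)v_j$ has squared norm at most $r/4$, and its inner product with each $d_j$ is $1/2$. It is therefore feasible, and the optimal value is at most $-N/2$.

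Let $\delta=(2^Lr)^{-C_1}$ and $g=\lceil C_2(L+\log(rW))\rceil$. We choose $C_1$, then $C_2$, then $C$ sufficiently large. In particular, $Tg<N/2-3$.

Consider first a hypothetical run in which round $t$ is answered exactly for the truncated map $s^{tg}$. We show that, with high probability, all these answers are valid $L$-bit answers for $s$.

Fix a query $(z,u,w,f)$ in round $t$. Write $l=(t-1)g$, $H=tg$, $u_i=\langle u,c_i\rangle$ and $\bar u=\frac1r\sum_iu_i$. The query depends only on the algorithm's random choices, on $v_1,\dots,v_{l+1}$, and on $i_1,\dots,i_l$. Let $\Pi$ be the orthogonal projection onto the span of $v_{l+2},\dots,v_N$. Call the query *good* if

$$
|\Pi z|\le\delta,\qquad|\Pi f|\le\delta,\qquad\prod_{j=l+2}^{H}\frac{u_{i_j}}{u_{i_j}+\bar u}\le\delta. \tag{14}
$$

Conditionally on the past, $|\Pi z|^2$ and $|\Pi f|^2$ have expectation at most $N4^L/(n-N)$.

Fewer than $r/4$ indices satisfy $u_i>4\bar u$, and each new index is drawn from at least $r/2$ candidates. Thus each factor in (14) has conditional expectation at most $\frac12+\frac12\cdot\frac45=0.9$. By Markov's inequality, the query fails to be good with probability at most

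$$
\frac{2N4^L}{(n-N)\delta^2}+\frac{0.9^{\,g-1}}\delta. \tag{15}
$$

Suppose that the query is good. The Newton matrices of $s$ and $s^H$ both dominate $2\bar uI$. Hence all three outputs are $2^{\mathcal O(L)}$-Lipschitz in $(z,f)$ on the admissible region. At the cost of an error $2^{\mathcal O(L)}\delta$, we may therefore assume that $\Pi z=\Pi f=0$.

Then $s(z)=s^H(z)$ and $Ds(z)=Ds^H(z)$. The two Newton matrices satisfy

$$
M=2\bar uI+2\sum_{j\le N}u_{i_j}d_jd_j^T+Ds(z)^*Q_wDs(z),\qquad
M-M^H=2\sum_{j>H}u_{i_j}d_jd_j^T .
$$

The range of $Ds(z)^*$ is orthogonal to $v_j$ for $j\ge l+3$. Let $h=M^{-1}f$ and $h_j=v_j^Th$. For $l+3\le j\le N$, the equation $v_j^TMh=0$ reads

$$
\bar uh_j+u_{i_{j-1}}(h_j-h_{j-1})+u_{i_j}(h_j-h_{j+1})=0 .
$$

Backward induction from $h_{N+1}=0$ gives

$$
h_{j+1}=\tau_jh_j,\qquad0\le\tau_j\le\frac{u_{i_j}}{u_{i_j}+\bar u}\qquad(l+2\le j\le N).
$$

By (14), $|h_j|\le\delta|h|$ for all $j>H$. Consequently,

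$$
|h-(M^H)^{-1}f|=|(M^H)^{-1}(M-M^H)h|\le N2^{\mathcal O(L)}\delta .
$$

For large $C_1$, the truncated answer to a good query is thus within $2^{-L}$ of the true answer.

There are at most $rW$ queries. By (15), for large $C_2$ and $C$ they are all good with probability at least $19/20$. Define the actual oracle to return the truncated answer when it is valid, and the exact answer otherwise. When all queries are good, the actual and hypothetical runs coincide.

Let $x$ be the hypothetical output. Conditionally on the information that determines $x$, the vector $v_{Tg+2}$ is uniform on a unit sphere in dimension at least $n-N$. So the event $\{|x|\le\sqrt r,\ |v_{Tg+2}^Tx|>1\}$ has probability at most $r/(n-N)\le1/20$. Outside this event, a feasible output satisfies

$$
v_1^Tx=\sum_{j\le Tg+1}d_j^Tx+v_{Tg+2}^Tx\le Tg+2<N/2-1,
$$

and is not $1$-optimal. The average probability of success is at most $1/10$, so this bound holds for some fixed instance. □

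**Corollary 4.1** *Consider symmetric cones with $m\le r^{\mathcal O(1)}$, and the $\kappa$-conditioned problems satisfying (1), where $\kappa=\max\{m,10\}$ and $n$ is unrestricted. Let $C_0\log\kappa\le L=\mathcal O(\log r)$ and $m+1\le W\le r^{\mathcal O(1)}$. With an $L$-bit oracle and $W$ queries per round, the optimal worst-case number of rounds lies between*

$$
\Omega\Big(\frac{r^{1/3}}{\log r}\Big)\quad\text{and}\quad\mathcal O\big(r^{1/3}\log^3r\big),
$$

*both for deterministic algorithms and for randomized algorithms that succeed with probability at least $1/2$.*

*Proof* Combine Theorem 3.2, Proposition 3.2 and Theorem 4.1. □

## References

1. Renegar, J: A Mathematical View of Interior-Point Methods in Convex Optimization. SIAM, Philadelphia (2001)
2. Peng, J, Roos, C, Terlaky, T: Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms. Princeton University Press, Princeton (2002)
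3. Bai, YQ, El Ghami, M, Roos, C: A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization. SIAM J. Optim. **15**, 101-128 (2004)
4. Vieira, MVC: Interior-point methods based on kernel functions for symmetric optimization. Optim. Methods Softw. **27**, 513-537 (2012)
5. Choi, BK, Lee, GM: New complexity analysis for primal-dual interior-point methods for self-scaled optimization problems. Fixed Point Theory Appl. **2012**, 213 (2012)
6. Nesterov, YE, Nemirovskii, A: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)
7. Jarre, F: On the convergence of the method of analytic centers when applied to convex quadratic programs. Math. Program. **49**, 341-358 (1991)
8. Lee, YT, Sidford, A: Solving linear programs with sqrt(rank) linear system solves. arXiv:1910.08033 (2019)
9. Song, Z, Zhang, R: A matrix Lee-Sidford barrier and faster semidefinite programming. arXiv:2611.30757 (2026)
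10. Christiano, P, Kelner, JA, Mądry, A, Spielman, DA, Teng, SH: Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In: Proceedings of STOC (2011)
11. Chin, HH, Mądry, A, Miller, GL, Peng, R: Runtime guarantees for regression problems. In: Proceedings of ITCS (2013)
12. Carmon, Y, Jambulapati, A, Jiang, Q, Jin, Y, Lee, YT, Sidford, A, Tian, K: Acceleration with a ball optimization oracle. In: Advances in Neural Information Processing Systems 33 (2020)
13. Todd, MJ, Ye, Y: A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann. Oper. Res. **62**, 233-252 (1996)
14. Bai, YQ, El Ghami, M, Roos, C: A new efficient large-update primal-dual interior-point method based on a finite barrier. SIAM J. Optim. **13**, 766-782 (2002)
15. Monteiro, RDC, Svaiter, BF: An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim. **23**, 1092-1125 (2013)
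16. Doikov, N, Nesterov, YE: Contracting proximal methods for smooth convex optimization. SIAM J. Optim. **30**, 3146-3169 (2020)
17. Carmon, Y, Hausler, D, Jambulapati, A, Jin, Y, Sidford, A: Optimal and adaptive Monteiro-Svaiter acceleration. In: Advances in Neural Information Processing Systems 35 (2022)
18. Nesterov, YE: Introductory Lectures on Convex Optimization. Kluwer Academic, Boston (2004)
19. Woodworth, B, Srebro, N: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016)
20. Carmon, Y, Jambulapati, A, Jin, Y, Sidford, A: Thinking inside the ball: near-optimal minimization of the maximal loss. In: Proceedings of COLT (2021)
21. Faraut, J, Korányi, A: Analysis on Symmetric Cones. Oxford University Press, Oxford (1994)
22. Sun, D, Sun, J: Löwner's operator and spectral functions in Euclidean Jordan algebras. Math. Oper. Res. **33**, 421-445 (2008)
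23. Baes, M: Convexity and differentiability properties of spectral functions and spectral mappings on Euclidean Jordan algebras. Linear Algebra Appl. **422**, 664-700 (2007)
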